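\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{innerasm}{Assumption}
\newenvironment{Asmpt}[1]{\renewcommand\theinnerasm{#1}\innerasm}{\endinnerasm}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}
\newtheorem{defi}[teo]{Definition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator*{\esssup}{ess\,sup}

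\title{Critical integrability for optimal switching of marked point processes and systems of reflected BSDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal switching problem in which each of $m$ modes multiplies the continuous compensator $\phi_t(de)dA_t$ of a marked point process by a bounded, strictly positive kernel. The rewards are in $L^r$, $r>1$, with weight $\ee^{\beta A}$, either under the reference law or under the laws of the single modes, and $A_T$ has an exponential moment of a given order $\eta\geq0$. Provided the changes of measure are well defined, we give a minimax constant $\beta_n$ above which the value with at most $n$ switches is finite. Above $\beta_{m-1}$ the associated system of reflected BSDE is well posed in class (D).

These constants are exact when the mark law and the kernels are deterministic and independent of time, and the kernels are bounded away from zero. They can increase strictly with $n$ up to $n=m-1$. Under the laws of the single modes, no $\beta$ and $\eta$ depending only on an upper bound for the kernels are sufficient. For Poisson noise with finitely many marks we find the corresponding thresholds in the scale $L\exp(\mu\log L/\log\log L)$.
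\end{abstract}

\section{Introduction}

In an optimal switching problem a controller moves a system among $m$ modes, collects a reward that depends on the current mode, and pays for every change. Outside the Markovian case the value is described by a system of reflected backward stochastic differential equations (BSDE) with interconnected obstacles. This description goes back to \cite{HJ} for two modes and to \cite{DHP,HZ,HT10} for any number of them. When the law of the noise is the same in all modes, integrable rewards are enough \cite{Kl,To}.

Foresta \cite{F} studied a version in which the mode acts on the law. A marked point process $p$ has compensator $\phi_t(de)dA_t$ under a reference probability $\PP$. Mode $i$ multiplies this compensator by a kernel $\rho^i\leq M$, and so defines a law $\PP^i$. A strategy $\ba$, with current mode $a_s$ and total switching cost $D^\ba_T$, defines in the same way a law $\PP^\ba$, and earns
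\begin{equation}\label{eq:J}
J(t,i,\ba)=\EE^\ba\Big[\xi^{a_T}+\int_t^Tf^{a_s}_sdA_s+\int_t^Tg^{a_s}_sds-D^\ba_T\,\Big|\,\cF_t\Big].
\end{equation}
With $q^i(ds\,de)=p(ds\,de)-\rho^i_s(e)\phi_s(de)dA_s$, the associated system is
\begin{equation}\label{eq:system}
\begin{cases}
Y^i_t=\xi^i+\int_t^Tf^i_sdA_s+\int_t^Tg^i_sds-\int_t^T\!\int_EU^i_s(e)q^i(ds\,de)\\
\qquad\quad-\int_t^TZ^i_sdW_s+K^i_T-K^i_t,\\
Y^i_t\geq O^i_t:=\max_{j\neq i}\big(Y^j_t-C_t(i,j)\big),\\
\int_0^T(Y^i_t-O^i_t)\,dK^i_t=0.
\end{cases}
\end{equation}
Existence, uniqueness and verification are stated in \cite{F} under hypotheses that include
\begin{equation}\label{eq:source}
\begin{aligned}
\EE[\ee^{\eta A_T}]&<\infty&&\text{for some }\eta>3+M^4,\\
\EE^i[\ee^{\beta A_T}|\xi^i|^2]&<\infty&&\text{for some }\beta>\max(1,(M-1)^2).
\end{aligned}
\end{equation}
The second condition is printed with the law $\PP^i$ of the mode, while the proofs use $\PP$. The superscript may be a misprint, but it raises a natural question. The reference law is only a device, and the laws that have a meaning in the model are the $\PP^i$. Can the integrability of the rewards be checked under these laws alone?

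We determine how far \eqref{eq:source} can be improved in both readings. We work with strictly positive kernels, assume that the $\PP^\ba$ are probabilities, and look for solutions of class (D). For each $n$ we define a minimax constant $\beta_n$, which depends on $\eta$ and on the laws under which the rewards are measured. If $\beta>\beta_n$ the value with at most $n$ switches is finite, and if $\beta>\beta_{m-1}$ the system is well posed (Theorem~\ref{thm:above}). Our main result is the converse, for a deterministic, time independent mark law and kernels of the same kind that are bounded away from zero. For every $\beta<\beta_n$ we construct a point process and a reward such that $n$ switches give an infinite gain, and \eqref{eq:system} has no solution with negative part of class (D) (Theorem~\ref{thm:below}).

For square integrable rewards this has the following consequences.
\begin{itemize}
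\item Under the reference law, the boundary of the set of pairs $(\beta,\eta)$ that work for all kernels bounded by $M$ is an explicit curve. The weight in \eqref{eq:source} is optimal when $\eta=0$. Without any weight, $3+M^4$ can be replaced by an optimal constant, which is asymptotic to $2\ee M^2\log M$.
\item Under the laws of the modes, no pair $(\beta,\eta)$ depending only on $M$ works. In particular the existence theorem of \cite{F} fails if \eqref{eq:source} is read as printed.
\item Each additional switch can require more integrability. In an explicit example $0=\beta_0<\beta_1<\dots<\beta_{m-1}$. For two modes and at the critical weight itself, the values with $n$ switches can all be finite and still tend to infinity.
\end{itemize}
The dependence on the number of switches is also present for Poisson noise with finitely many marks. There the weights play no role, and the thresholds appear in the scale $L\exp(\mu\log L/\log\log L)$ (Theorem~\ref{thm:poisson}).

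Sufficient weights for BSDE driven by a marked point process are given in \cite{CF,CFJ,Co}, and for reflected equations in \cite{F0,PR}. The constant $3+M^4$ comes from \cite[Lemma 4.2]{CF}. For Brownian equations, \cite[Section 2.2]{ZLHF} derives the natural weight of one linear equation by H\"older's inequality. All these works measure the data under a single probability. Optimal exponential moments for a single stochastic exponential are known for the martingale property \cite{LM,So} and, in the continuous case, for higher moments \cite{GM}. Our construction borrows from this literature the classical device of stopping at a linear barrier.

R\'enyi divergences from a weighted geometric mean of laws, of which our constants are Poisson versions, appear in \cite{BV}. See \cite{MSW} for the related problem of testing composite hypotheses. The scale used for Poisson noise is an analogue of the Brownian one found in \cite{HT18}. To our knowledge, exact thresholds for the switching problem, and their dependence on the number of switches, have not been obtained before.

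Section~\ref{sec:frame} sets up the problem and defines the constants. Sections~\ref{sec:above} and~\ref{sec:below} treat weights above and below them. Section~\ref{sec:explicit} contains the explicit cases, and Section~\ref{sec:bounded} deals with bounded compensators. The Snell envelope arguments are collected in the appendix.

\section{Framework and objectives}\label{sec:frame}

Fix $T>0$. On $(\Omega,\cF,\PP)$ let $p$ be a non-explosive marked point process with points $(T_n,e_n)$ and marks in a Borel space $E$, and let $W$ be an independent Brownian motion. We use the completed filtration $(\cF_t)$ that they generate. The compensator of $p$ is $\phi_t(de)dA_t$, where each $\phi_t$ is a probability on $E$ and $A$ is continuous.

A \emph{kernel} is a strictly positive predictable field $\gamma_t(e)$. If $\int_E\gamma_t\,d\phi_t$ is bounded, then
\begin{equation}\label{eq:L}
L^\gamma_t=\prod_{T_n\leq t}\gamma_{T_n}(e_n)\,\exp\Big(\int_0^t\!\int_E(1-\gamma_s(e))\phi_s(de)dA_s\Big)
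\end{equation}
is a positive local martingale. The modes $i\in\cJ=\{1,\dots,m\}$, $m\geq2$, have kernels $\rho^i$, and we put $\rho^0\equiv1$.

A \emph{strategy} $\ba=(\theta_n,\alpha_n)_{n\geq0}$ consists of stopping times $0=\theta_0\leq\theta_1\leq\dots\leq T$, almost surely equal to $T$ from some index on, and of $\cF_{\theta_n}$-measurable modes $\alpha_n$. Its current mode is $a_s=\alpha_n$ on $(\theta_n,\theta_{n+1}]$, and its cumulated cost is
\[
D^\ba_s=\sum_{n\geq1}C_{\theta_n}(\alpha_{n-1},\alpha_n)\ind_{\{\theta_n\leq s,\ \theta_n<T\}}.
\]
We write $\ba\in\mathcal A^i_t$ if $\alpha_0=i$ and $\theta_1\geq t$. The exponentials \eqref{eq:L} of $\rho^k$ and of $\rho^{a_s}_s$ are denoted by $L^k$ and $L^\ba$.

\begin{Asmpt}{(A)}\label{A}
The process $A$ is continuous, $0<\rho^i\leq M$ for a constant $M\geq1$, and $L^\ba$ is a martingale for every strategy $\ba$.
\end{Asmpt}

The last requirement only says that the problem is defined. It holds if $\EE[\ee^{\eta A_T}]<\infty$ for $\eta=\max(1,M\log M-M+1)$, by \cite[Theorem III.1]{LM}. We set $d\PP^\ba=L^\ba_Td\PP$ and $d\PP^k=L^k_Td\PP$, so that $\PP^0=\PP$. These laws are all equivalent. Under $\PP^\ba$ the compensator of $p$ is $\rho^{a_s}_s(e)\phi_s(de)dA_s$, and $W$ is still a Brownian motion.

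\begin{Asmpt}{(C)}\label{C}
The $\xi^i$ are $\cF_T$-measurable and the $f^i,g^i$ are progressive. The costs $C(i,j)\geq0$ are continuous and adapted, $C(i,i)=0$, and $\xi^i\geq\xi^j-C_T(i,j)$. Almost surely, at every $t\leq T$, every cycle through two or more distinct modes has positive total cost.
\end{Asmpt}

In all our counterexamples the rewards are the same in every mode and $C(i,j)=1$ for $i\neq j$. We refer to this as \emph{unit costs}.

A \emph{solution} of \eqref{eq:system} has $Y^i$ adapted and c\`adl\`ag, and $K^i$ adapted, continuous and increasing from zero. The $U^i,Z^i$ are predictable, with $\int_0^T\!\int_E|U^i|\rho^i\,d\phi\,dA$ and $\int_0^T|Z^i|^2ds$ finite almost surely.

\begin{defi}
The problem is \emph{well posed} if the following holds. There is exactly one solution such that every $Y^i$ is of class (D) under every $\PP^\ba$. It satisfies $Y^i_t=\esssup_{\ba\in\mathcal A^i_t}J(t,i,\ba)$, and the supremum is attained.

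The problem is \emph{unsolvable} if there is no solution such that $(Y^i)^-$ is of class (D) under $\PP^i$ for each $i$.
\end{defi}

We also consider the value with at most $n$ switches,
\[
v_n=\sup\{J(0,i,\ba):\ i\in\cJ,\ \ba\in\mathcal A^i_0,\ \theta_{n+1}=T\}.
\]
It corresponds to the $n$-th step of the Picard scheme used in \cite{DHP,F}.

Put $\bar\xi=\max_i|\xi^i|$, define $\bar f$ and $\bar g$ in the same way, and let
\[
\Xi=\bar\xi+\int_0^T\bar f_sdA_s+\int_0^T\bar g_sds.
\]
For a nonempty $S\subset\cJ$ and a random variable $X\geq0$, let $\cN_S(X)$ be the supremum of $\EE^\ba[X]$ over the strategies that use only modes in $S$. Let $\cU_S$ be the set of $X\geq0$ such that $\cN_S((X-c)^+)\to0$ as $c\to\infty$. The next criterion is proved in the appendix.

\begin{prop}\label{prop:criterion}
Let Assumptions \ref{A} and \ref{C} hold.
\begin{enumerate}
\item[(i)] If $\Xi\in\cU_\cJ$, the problem is well posed.
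\item[(ii)] If $\Xi\in\cU_S$ whenever $|S|\leq n+1$, then $v_n<\infty$.
\item[(iii)] If the rewards are non-negative and some $\ba\in\mathcal A^i_0$ has $\EE^\ba[D^\ba_T]<\infty$ and $J(0,i,\ba)=\infty$, the problem is unsolvable.
\end{enumerate}
\end{prop}

Now fix $r>1$, $\eta\geq0$ and a nonempty set $\cK\subset\{0,1,\dots,m\}$, which lists the laws under which the rewards are measured. The two readings of \eqref{eq:source} correspond to $\cK=\{0\}$ and $\cK=\cJ$. The weight $\beta$ is any real number.

\begin{Asmpt}{(I)}\label{I}
We have $\EE[\ee^{\eta A_T}]<\infty$ and, for all $k\in\cK$,
\[
\EE^k\Big[\ee^{\beta A_T}\bar\xi^{\,r}+\int_0^T\ee^{\beta A_s}\bar f_s^{\,r}dA_s+\int_0^T\ee^{\beta A_s}\bar g_s^{\,r}ds\Big]<\infty.
\]
\end{Asmpt}

Let $\Delta$ be the set of probability vectors on $\cK$. For $w\in\Delta$, $0<u\leq r-1$ and $j\in\cJ$ define
\begin{gather}
\rho^{(w)}=\prod_{k\in\cK}(\rho^k)^{w_k},\qquad \gamma^j=\Big(\frac{(\rho^j)^r}{\rho^{(w)}}\Big)^{1/u},\label{eq:gamma}\\
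\Psi^j_t(w,u)=\int_E\Big(u\gamma^j_t-r\rho^j_t+\sum_{k\in\cK}w_k\rho^k_t\Big)d\phi_t+(1-\eta)(r-1-u).\label{eq:Psi}
\end{gather}
The \emph{critical weights} are
\[
\beta(S)=\inf_{w,u}\ \max_{j\in S}\ \sup_{t,\omega}\Psi^j_t(w,u),\qquad \beta_n=\max_{1\leq|S|\leq n+1}\beta(S).
\]
They lie in $(-\infty,\infty]$, are nondecreasing in $n$, and equal $\beta(\cJ)$ for $n\geq m-1$.

We call $(\phi,\rho^1,\dots,\rho^m)$ \emph{homogeneous} if it does not depend on $(t,\omega)$ and the kernels are bounded away from zero. The $\beta_n$ are then finite, and the supremum over $(t,\omega)$ disappears.

\begin{rem}
In \cite{F} the kernels may vanish, and the solutions lie in weighted $L^2$ spaces. Our positive results do not cover vanishing kernels and make no claim about those spaces.
\end{rem}

\section{Existence of a solution above the critical weight}\label{sec:above}

In this section the kernels may be random and depend on time.

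\begin{teo}\label{thm:above}
Let Assumptions \ref{A}, \ref{C} and \ref{I} hold. Suppose that $\beta>\beta_n$, or that $\beta=\beta_n$ and $\bar f=\bar g=0$. Then $v_n<\infty$. If $n\geq m-1$, the problem is well posed.
\end{teo}

The proof rests on a factorization of the switched density. Given $w$, $u$ and $\ba$, let $\tilde L^\ba$ be the exponential \eqref{eq:L} of the kernel $\gamma^{a_s}_s$. Whenever $\Psi^{a_s}_s(w,u)$ is bounded above,
\begin{equation}\label{eq:factor}
(L^\ba_t)^r=(\tilde L^\ba_t)^u\prod_{k\in\cK}(L^k_t)^{w_k}\,\exp\Big(\int_0^t\Psi^{a_s}_s(w,u)\,dA_s+\eta(r-1-u)A_t\Big).
\end{equation}
Indeed, the products over the points of $p$ agree by \eqref{eq:gamma}, and the integrals with respect to $dA$ agree by \eqref{eq:Psi}.

\begin{lemma}\label{lem:holder}
Let Assumption \ref{A} hold, with $\EE[\ee^{\eta A_T}]<\infty$, and let $\beta'\geq\beta(S)$ be real. For every stopping time $\tau\leq T$ and every finite $\cF_\tau$-measurable $X\geq0$,
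\[
\cN_S(X)^r\leq\EE[\ee^{\eta A_T}]^{r-1}\max_{k\in\cK}\EE^k[\ee^{\beta'A_\tau}X^r].
\]
If the right hand side is finite, then $X\in\cU_S$.
\end{lemma}

\begin{proof}
Suppose first that $\beta'>\beta(S)$, and choose $(w,u)$ with $\Psi^j\leq\beta'$ for all $j\in S$. If $\ba$ uses only modes in $S$, then \eqref{eq:factor} gives
\[
L^\ba_\tau X\leq(\tilde L^\ba_\tau)^{u/r}\,\big(\ee^{\eta A_T}\big)^{(r-1-u)/r}\prod_{k\in\cK}\big(L^k_\tau\ee^{\beta'A_\tau}X^r\big)^{w_k/r}.
\]
The exponents add up to one and $\EE[\tilde L^\ba_\tau]\leq1$, so H\"older's inequality proves the estimate.

The constant does not depend on $\beta'$. We may therefore apply the estimate to $X\ind_{\{X+A_\tau\leq c\}}$, let $\beta'\downarrow\beta(S)$, and then let $c\to\infty$. This covers $\beta'=\beta(S)$. For the last claim, apply the estimate to $(X-c)^+$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
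By Proposition~\ref{prop:criterion} it is enough to show that $\Xi\in\cU_S$ when $|S|\leq n+1$. The lemma gives $\bar\xi\in\cU_S$, which settles the case $\bar f=\bar g=0$.

Otherwise choose $\beta(S)<\beta'<\beta$. For $l\geq0$ let
\[
\tau_l=\inf\{t:A_t\geq l\}\wedge T,\qquad X_l=\int_{\tau_l}^{\tau_{l+1}}(\bar f_sdA_s+\bar g_sds).
\]
On $\{\tau_l<T\}$ we have $l\leq A_s\leq l+1$ for $s\in[\tau_l,\tau_{l+1}]$. By H\"older's inequality, with a constant $c$ independent of $l$,
\[
\ee^{\beta'A_{\tau_{l+1}}}X_l^r\leq c\,\ee^{-(\beta-\beta')l}\int_0^T\ee^{\beta A_s}(\bar f^{\,r}_sdA_s+\bar g^{\,r}_sds).
\]
The lemma shows that $X_l\in\cU_S$ and $\sum_l\cN_S(X_l)<\infty$. The set $\cU_S$ is closed under finite sums and $\cN_S$ is countably subadditive. Hence $\Xi=\bar\xi+\sum_lX_l$ belongs to $\cU_S$.
\end{proof}

\section{Non-existence below the critical weight}\label{sec:below}

We now show that none of the constants $\beta_n$ can be lowered.

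\begin{teo}\label{thm:below}
Let $(\phi,\rho^1,\dots,\rho^m)$ be homogeneous with $\rho^i\leq M$, and let $\beta<\beta_n$. There exist a marked point process with compensator $\phi(de)dA_t$ and a terminal reward $\xi\geq0$ with the following properties. With $\xi^i=\xi$, $f^i=g^i=0$ and unit costs, Assumptions \ref{A}, \ref{C} and \ref{I} hold. A deterministic strategy with at most $n$ switches has infinite gain. Thus $v_n=\infty$ and the problem is unsolvable.
\end{teo}

The reward will be carried by rare events on which the points of $p$ follow a prescribed sequence of intensities. The first lemma selects these intensities. Let $\Gamma$ be the set of measurable functions on $E$ that lie between two positive constants. For $\gamma,\rho\in\Gamma$ put
\[
\ell(\gamma,\rho)=\int_E(\gamma\log\rho-\rho+1)\,d\phi.
\]
This is the growth rate of $\log L^\rho$, per unit of $A$, when the points arrive with intensity $\gamma\,d\phi\,dA$. Note that $\ell(\gamma,\gamma)$ is non-negative and convex in $\gamma$.

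\begin{lemma}\label{lem:dual}
Let $\beta<\beta(S)$. There are distinct modes $j_1,\dots,j_d\in S$, positive numbers $\lambda_1,\dots,\lambda_d$ with sum one, and $\gamma_1,\dots,\gamma_d\in\Gamma$, such that
\[
H=\sum_l\lambda_l\ell(\gamma_l,\gamma_l),\qquad b=\sum_l\lambda_l\ell(\gamma_l,\rho^{j_l}),\qquad b_k=\sum_l\lambda_l\ell(\gamma_l,\rho^k)
\]
satisfy
\begin{equation}\label{eq:dual}
\beta<rb-\max_{k\in\cK}b_k-(r-1)\max(\eta,H).
\end{equation}
\end{lemma}

\begin{proof}
For $j\in S$ and $\gamma\in\Gamma$ consider, on the polytope $\Delta\times[0,r-1]$, the affine function
\[
F_{j,\gamma}(w,u)=r\ell(\gamma,\rho^j)-\sum_kw_k\ell(\gamma,\rho^k)-u\ell(\gamma,\gamma)-\eta(r-1-u).
\]
If $u>0$ and $\gamma=\gamma^j$ is given by \eqref{eq:gamma}, the logarithms cancel and $F_{j,\gamma}(w,u)=\Psi^j(w,u)$. So at each point with $u>0$ one of these functions is at least $\beta(S)$. We also have $F_{j,\gamma}(w,0)\geq F_{j,\gamma}(w,u)-\eta u$. Taking $u$ small, we see that one of them exceeds $\beta$ at $(w,0)$ as well.

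By compactness, the maximum of finitely many $F_{j,\gamma}$ exceeds $\beta$ on the whole polytope. By the minimax theorem, so does a convex combination of them. Since $F_{j,\gamma}$ is concave in $\gamma$, terms with the same $j$ can be merged by averaging their $\gamma$. Evaluating the resulting combination at the vertices of the polytope gives \eqref{eq:dual}.
\end{proof}

Choose $S$ with $|S|\leq n+1$ and $\beta<\beta(S)$, and apply the lemma. Label the modes so that $\ell(\gamma_l,\gamma_l)$ is \emph{nonincreasing} in $l$. This order is what will preserve the exponential moment of $A_T$. Put $x_l=\lambda_1+\dots+\lambda_l$ and $x_0=0$. Fix $\epsilon>0$ such that $(4r-2)\epsilon$ is smaller than the gap in \eqref{eq:dual}.

Let $\Pi$ be a Poisson random measure on $(0,\infty)\times E$ with intensity $ds\,\phi(de)$. For an integer $R\geq1$, cut $(0,R]$ into the blocks $(Rx_{l-1},Rx_l]$. Let $\tilde\Lambda$, $\Lambda$ and $\Lambda^k$ be the exponentials \eqref{eq:L} of $\Pi$ whose kernels on the $l$-th block are $\gamma_l$, $\rho^{j_l}$ and $\rho^k$ respectively. Let $\zeta_R$ be the first integer $s<R$ such that
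\[
\log\tilde\Lambda_s<sH-\epsilon R,
\]
and let $\zeta_R=R$ if there is none. Finally, let $B_R$ be the event on which $\zeta_R=R$ and
\[
\log\tilde\Lambda_R\leq R(H+\epsilon),\quad\log\Lambda_R\geq R(b-\epsilon),\quad\log\Lambda^k_R\leq R(b_k+\epsilon)\ \ (k\in\cK).
\]

\begin{lemma}\label{lem:block}
For all large $R$,
\[
\EE[\ee^{\eta\zeta_R}]\leq R\,\ee^{\eta}\,\ee^{R((\eta-H)^++\epsilon)},\qquad\PP(B_R)\geq\tfrac12\ee^{-R(H+\epsilon)}.
\]
\end{lemma}

\begin{proof}
For an integer $s<R$, Markov's inequality for $\tilde\Lambda_s$ gives $\PP(\zeta_R>s)\leq\ee^{\epsilon R-sH}$. Since $\zeta_R\geq1$, we have $\EE[\ee^{\eta\zeta_R}]\leq\sum_{s=0}^{R-1}\ee^{\eta(s+1)}\PP(\zeta_R>s)$, and the first bound follows.

Under $d\tilde\PP=\tilde\Lambda_Rd\PP$, the measure $\Pi$ is Poisson with intensity $\gamma_l(e)\,ds\,\phi(de)$ on the $l$-th block. Each of $\log\tilde\Lambda$, $\log\Lambda$ and $\log\Lambda^k$ differs from its mean by a martingale of variance $O(R)$. By Doob's inequality, with $\tilde\PP$-probability $1-O(1/R)$ they all stay within $\epsilon R$ of their means on $[0,R]$.

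At time $R$ these means are $RH$, $Rb$ and $Rb_k$. By our choice of order the mean of $\log\tilde\Lambda_s$ is concave in $s$, so it is at least $sH$ on $[0,R]$. Hence $\tilde\PP(B_R)\geq1/2$ for large $R$. The second bound follows from $\PP(B_R)=\tilde\EE[\ind_{B_R}/\tilde\Lambda_R]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}]
After a linear change of time we may take $T=2$.

\emph{Step 1: the point process.} Let $\sigma$ be a standard exponential variable and let $e_1$ have law $\phi$, with $\sigma,e_1,\Pi,W$ independent. Put
\[
\pi_R=\ee^{-R((\eta-H)^++2\epsilon)}.
\]
Take $R_0$ so large that Lemma~\ref{lem:block} applies for $R\geq R_0$ and $\sum_{R\geq R_0}\pi_R<\PP(\sigma<1)$. Choose disjoint intervals $I_R\subset(0,1)$, $R\geq R_0$, with $\PP(\sigma\in I_R)=\pi_R$.

The process $p$ has the point $(\sigma,e_1)$ if $\sigma\leq1$. If $\sigma\in I_R$, it also has a point $(1+s/R,e)$ for each point $(s,e)$ of $\Pi$ with $s\leq\zeta_R$. It has no other points. Whether $\zeta_R>s$ is decided by the points of $p$ up to time $1+s/R$. Therefore the compensator of $p$ in its own filtration is $\phi(de)dA_t$, with
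\[
A_t=\min(t,\sigma,1)+\sum_R\ind_{\{\sigma\in I_R\}}\min\big(R(t-1)^+,\zeta_R\big).
\]
We have $A_1\leq1$, and $A_2$ is bounded on each set of a countable $\cF_1$-measurable partition. Conditioning on $\cF_1$ shows that $L^\gamma$ is a martingale for every bounded kernel $\gamma$. Thus Assumption \ref{A} holds. Moreover, by Lemma~\ref{lem:block},
\[
\EE[\ee^{\eta A_2}]\leq\ee^\eta\Big(1+\sum_R\pi_R\EE[\ee^{\eta\zeta_R}]\Big)\leq\ee^\eta+\ee^{2\eta}\sum_RR\,\ee^{-\epsilon R}<\infty.
\]

\emph{Step 2: the reward.} The events $\Omega_R=\{\sigma\in I_R\}\cap B_R$ are disjoint and belong to $\cF_2$. Their probabilities satisfy
\[
\PP(\Omega_R)\geq\tfrac12\ee^{-R(\max(\eta,H)+3\epsilon)}.
\]
Define
\[
\xi=\sum_{R\geq R_0}\frac{\ee^{-R(b-\epsilon)}}{\PP(\Omega_R)}\,\ind_{\Omega_R}.
\]
At time $1$ all the densities lie between two positive constants. On $\Omega_R$ we have $R\leq A_2\leq R+1$ and $L^k_2=L^k_1\Lambda^k_R$. Hence, for $k\in\cK$,
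\begin{align*}
\EE^k[\ee^{\beta A_2}\xi^r]&\leq c\sum_R\ee^{R(\beta+b_k+\epsilon-r(b-\epsilon))}\,\PP(\Omega_R)^{1-r}\\
&\leq c'\sum_R\ee^{R(\beta+b_k-rb+(r-1)\max(\eta,H)+(4r-2)\epsilon)}<\infty
\end{align*}
by the choice of $\epsilon$. Thus Assumption \ref{I} holds.

\emph{Step 3: the strategy.} Let $\ba$ start in mode $j_1$ and switch to $j_{l+1}$ at time $1+x_l$, for $1\leq l<d$. It makes $d-1\leq n$ switches. On $\Omega_R$ we have $L^\ba_2=L^\ba_1\Lambda_R\geq c\,\ee^{R(b-\epsilon)}$ for a constant $c>0$. Every $\Omega_R$ therefore contributes at least $c$ to $\EE^\ba[\xi]$, which is infinite. We conclude by Proposition~\ref{prop:criterion}(iii).
\end{proof}

\section{Explicit critical weights}\label{sec:explicit}

Throughout this section $r=2$. We begin with rewards measured under the reference law. For $0<u\leq1$ put $\kappa_M(u)=2-u+(uM^{2/u}-2M)^+$, and define
\[
B(M,\eta)=\inf_{0<u\leq1}\{\kappa_M(u)-\eta(1-u)\},\qquad\eta_M=\inf_{0<u<1}\frac{\kappa_M(u)}{1-u}.
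\]

\begin{cor}\label{cor:reference}
Let $\cK=\{0\}$. If $\beta>B(M,\eta)$, every problem that satisfies Assumptions \ref{A}, \ref{C} and \ref{I} is well posed. If $\beta<B(M,\eta)$, one such problem with two modes is unsolvable. In particular:
\begin{enumerate}
\item[(i)] for $\eta=0$ the threshold in $\beta$ is $\max(1,(M-1)^2)$;
\item[(ii)] for $\beta=0$ the threshold in $\eta$ is $\eta_M$. We have $\eta_M<3+M^4$, and $\eta_M\sim2\ee M^2\log M$ as $M\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Here
\[
\Psi^j_t=\int_E\big(u(\rho^j_t)^{2/u}-2\rho^j_t\big)d\phi_t+2-u-\eta(1-u).
\]
The integrand is convex in $\rho^j_t\in[0,M]$, so it is at most $(uM^{2/u}-2M)^+$. Thus $\beta_{m-1}\leq B(M,\eta)$. Conversely, for a single mark and the kernels $\rho^1=M$, $\rho^2=\delta$, we get $\beta_1\geq B(M,\eta)-2\delta$. The first two claims follow from Theorems~\ref{thm:above} and~\ref{thm:below}, with $\delta$ small.

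The function $\kappa_M$ is the maximum of $2-u$ and $2-2M+u(M^{2/u}-1)$, both nonincreasing in $u$. So $B(M,0)=\kappa_M(1)$, which gives (i).

If $\eta>\eta_M$, then $B(M,\eta)<0$. If $\eta<\eta_M$, then $\kappa_M(u)-\eta(1-u)$ is bounded below by both $(\eta_M-\eta)(1-u)$ and $1-\eta(1-u)$, so $B(M,\eta)>0$. The choice $u=1/2$ gives $\eta_M\leq3+(M^4-4M)^+$. Finally, with $u=2/(2+x)$,
\[
\frac{\kappa_M(u)}{1-u}=\frac2x\Big(1+x+\big(M^{2+x}-(2+x)M\big)^+\Big)=(1+o(1))\frac{2M^{2+x}}{x}
\]
as $M\to\infty$, uniformly in $x>0$. The last fraction is smallest at $x=1/\log M$.
\end{proof}

Thus, under the reference law and Assumption \ref{A}, the moment in \eqref{eq:source} makes the weight unnecessary, and the weight makes the moment unnecessary. Under the laws of the modes, the two together are not enough.

\begin{cor}\label{cor:printed}
Let $m=2$, $\cK=\cJ$ and $M=1$. For every $\beta$ and $\eta$ there is an unsolvable problem that satisfies Assumptions \ref{A}, \ref{C} and \ref{I}.
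\end{cor}

\begin{proof}
Let $\phi$ be uniform on $E=\{1,2\}$, and let $\rho^1=(1,\delta)$ and $\rho^2=(\delta,1)$ with $0<\delta<1$. Given $(w,u)$, we may assume by symmetry that $w_2\geq1/2$. Then
\[
u\gamma^1(1)=u\,\delta^{-w_2/u}\geq\tfrac12\log(1/\delta).
\]
Hence $\beta_1\geq\frac14\log(1/\delta)-2-\eta$. For small $\delta$ this exceeds $\beta$, and Theorem~\ref{thm:below} applies.
\end{proof}

\begin{rem}
With $\beta=2$ and $\eta=5$, this example satisfies all the hypotheses of \cite[Theorem 3.1]{F} as they are printed. It has no solution in the spaces used there. For such a solution the stochastic integrals in \eqref{eq:system} would be $\PP^i$-martingales by \cite[Proposition 2.1]{F}. This would give $Y^i\geq0$, contradicting unsolvability.
\end{rem}

Next we show that the critical weights can all be different. In the \emph{symmetric model}, $\phi$ is uniform on $E=\cJ$, $M>1$, and mode $j$ accelerates mark $j$:
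\[
\rho^j(j)=M,\qquad\rho^j(e)=1\quad\text{for }e\neq j.
\]

\begin{prop}\label{prop:ladder}
In the symmetric model with $\cK=\cJ$ and $\eta=0$,
\[
\beta_n=\frac{(M^2+n)M^{-1/(n+1)}-M-n}{m},\qquad0\leq n\leq m-1,
\]
and $0=\beta_0<\beta_1<\dots<\beta_{m-1}$. Hence for $1\leq n\leq m-1$ and $\beta_{n-1}\leq\beta<\beta_n$ there is a problem satisfying Assumptions \ref{A}, \ref{C} and \ref{I} with $v_{n-1}<\infty=v_n$.
\end{prop}

\begin{proof}
We have $\partial_u\Psi^j=\eta-\ell(\gamma^j,\gamma^j)\leq0$, so we may take $u=1$. If $|S|=s$, then
\[
\frac ms\sum_{j\in S}\Psi^j(w,1)=\frac{M^2+s-1}{s}\sum_{e\in S}M^{-w_e}+\sum_{e\notin S}M^{-w_e}-(M+m-1).
\]
This function of $w$ is convex. The inequality between arithmetic and geometric means gives $(M^2+s-1)/s\geq M^{2/s}$. So at the uniform distribution on $S$ the partial derivatives are equal on $S$, and no larger than those outside $S$. That point is therefore a minimum on $\Delta$. There all the $\Psi^j$, $j\in S$, coincide, so it also minimizes their maximum. We obtain
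\[
m\beta(S)=(M^2+s-1)M^{-1/s}-M-s+1.
\]
With $z=M^{1/s}>1$, the derivative of this expression in $s$ is at least
\[
z^{-1}+z\log z-1\geq z^{-1}+z-2>0.
\]
The last claim follows from Theorems~\ref{thm:above} and~\ref{thm:below}.
\end{proof}

Theorem~\ref{thm:above} includes the critical weight for terminal rewards. The next result shows that it cannot do so for running rewards, and that the failure may need an unbounded number of switches.

\begin{prop}\label{prop:critical}
Take the symmetric model with $m=2$, $\cK=\cJ$, $\eta=0$ and $\beta=\beta_1$. There is an unsolvable problem satisfying Assumptions \ref{A}, \ref{C} and \ref{I} for which $v_n\leq c\sqrt{n+1}$ for all $n$, and $v_n\to\infty$.
\end{prop}

\begin{proof}
Use the point process of Step 1 in the proof of Theorem~\ref{thm:below}, now with $\zeta_R=R$ and $\pi_R=1/(4R^2)$ for $R\geq1$. Again the exponential of every bounded kernel is a martingale. We take unit costs, $\xi^i=g^i=0$, and $f^i=f\geq0$ to be chosen.

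\emph{Step 1: duality.} Let $\nu$ be the $\sigma$-finite measure $(L^1_t+L^2_t)\ee^{\beta A_t}dA_t\,d\PP$ on the progressive sets. Assumption \ref{I} says that $f\in L^2(\nu)$. For every strategy,
\[
\EE^\ba\int_0^Tf\,dA=\int fV^\ba\,d\nu,\qquad V^\ba=\frac{L^\ba\ee^{-\beta A}}{L^1+L^2}.
\]
Take $w=(\frac12,\frac12)$ and $u=1$. Then $\Psi^1=\Psi^2=\beta$, and $\gamma^j$ equals $M^{3/2}$ on mark $j$ and $M^{-1/2}$ on the other mark.

Let $X_t$ be the number of points with mark $1$ minus the number with mark $2$, up to time $t$. Then $L^1/L^2=M^X$. With $d\tilde\PP^\ba=\tilde L^\ba_Td\PP$, formula \eqref{eq:factor} gives
\begin{equation}\label{eq:occupation}
\|V^\ba\|^2_{L^2(\nu)}=\tilde\EE^\ba\int_0^Th(X_t)\,dA_t,\qquad h(x)=\frac1{M^{x/2}+M^{-x/2}}.
\end{equation}
Under $\tilde\PP^\ba$, and in the clock $A$, the process $X$ is a nearest neighbour walk. It is biased upwards in mode $1$ and downwards in mode $2$.

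\emph{Step 2: a bounded number of switches.} The Green function of a biased walk is bounded and $h$ is summable. So the potential of $h$ is bounded for each of the two walks. Apply Dynkin's formula to these potentials between consecutive switches. It shows that \eqref{eq:occupation} is $O(n+1)$, uniformly over strategies with at most $n$ switches. By the Cauchy--Schwarz inequality, $v_n=O(\sqrt{n+1})$ for every $f\in L^2(\nu)$.

\emph{Step 3: a feedback strategy.} Let $\bb$ use mode $1$ when $X_{t-}\leq0$ and mode $2$ otherwise. Put
\[
Q=L^\bb/\tilde L^\bb,\qquad\tau=\inf\{t\geq1:Q_t\geq2Q_1\}\wedge2.
\]
Let $\ba$ follow $\bb$ up to $\tau$ and make no switch afterwards.

Under $\PP^\bb$ the process $\log Q$ has jumps $\pm\frac12\log M$ and drift $c_0\,dA$, where
\[
c_0=\int_E\big(\rho^j\log(\rho^j/\gamma^j)-\rho^j+\gamma^j\big)d\phi>0
\]
does not depend on $j$. Optional stopping, conditionally on $\cF_1$, gives $c_0\EE^\bb[A_\tau-A_1]\leq\log2+\frac12\log M$. Switches occur only at points of $p$, so $\EE^\ba[D^\ba_T]\leq M\,\EE^\bb[A_\tau]<\infty$.

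Under $\tilde\PP^\bb$ the process $Q$ is a positive martingale, so $\tilde\PP^\bb(\tau=2\mid\cF_1)\geq1/2$. Also, on $\{\sigma\in I_R\}$ the process $(X_{1+s/R})_{s\leq R}$ is a positive recurrent birth and death chain started at $\pm1$, with rates that do not depend on $R$. By the ergodic theorem there is $c_1>0$ such that, for large $R$, we have $\int_1^2h(X)\,dA\geq c_1R$ with conditional probability at least $3/4$. Hence
\[
\|V^\ba\|^2_{L^2(\nu)}\geq\tilde\EE^\bb\int_1^\tau h(X_t)\,dA_t\geq\frac{c_1}4\sum_{R\text{ large}}R\,\tilde\PP^\bb(\sigma\in I_R)=\infty,
\]
because $\tilde L^\bb_1$ is bounded away from zero and $\sum_RR\pi_R=\infty$.

Since $V^\ba\notin L^2(\nu)$, there is $f\geq0$ in $L^2(\nu)$ with $\EE^\ba\int_0^Tf\,dA=\infty$. For this $f$ the problem is unsolvable by Proposition~\ref{prop:criterion}(iii). Keeping only the first $n$ switches of $\ba$ gives
\[
v_n\geq\EE^\ba\int_0^{\theta_{n+1}}f\,dA-\EE^\ba[D^\ba_T]\longrightarrow\infty.\qedhere
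\]
\end{proof}

\section{Bounded compensators}\label{sec:bounded}

When $A_T$ is bounded the weights play no role, and the thresholds lie closer to $L^1$. Define
\[
\mu(S)=\inf_{w\in\Delta}\ \max_{j\in S}\ \sup_{t,\omega,e}\log\frac{\rho^j_t(e)}{\rho^{(w)}_t(e)},\qquad\mu_n=\max_{1\leq|S|\leq n+1}\mu(S).
\]
For $\mu>0$ let $\Phi_\mu(x)=x\exp(\mu\log x/\log\log x)$ if $x\geq\ee^\ee$, and $\Phi_\mu(x)=0$ otherwise. We set $\Phi_\mu(\infty)=\infty$. In place of Assumption \ref{I} we require
\begin{equation}\label{eq:orlicz}
\EE^k[\Phi_\mu(\Xi)]<\infty\qquad\text{for all }k\in\cK.
\end{equation}

\begin{teo}\label{thm:poisson}
Let $\mu>0$.
\begin{enumerate}
\item[(i)] Let Assumptions \ref{A} and \ref{C} hold, with $A_T$ bounded. If \eqref{eq:orlicz} holds and $\mu>\mu_n$, then $v_n<\infty$. If moreover $n\geq m-1$, the problem is well posed.
\item[(ii)] Let $(\phi,\rho^1,\dots,\rho^m)$ be homogeneous, with $E$ finite and $\phi$ of full support, and let $A_t=t$. If $\mu\leq\mu_n$, there is a terminal reward $\xi\geq0$ satisfying \eqref{eq:orlicz} such that, with unit costs, $v_n=\infty$ and the problem is unsolvable.
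\end{enumerate}
\end{teo}

\begin{proof}
(i) Let $A_T\leq\bar A$, let $N=p((0,T]\times E)$, and let $|S|\leq n+1$. We show that $\Xi\in\cU_S$. Choose $\mu'\in(0,\mu)$ and $w$ such that $\rho^j\leq\ee^{\mu'}\rho^{(w)}$ for $j\in S$. If $\ba$ uses only modes in $S$, then
\[
L^\ba_T\leq\ee^{M\bar A+\mu'N}\prod_k(L^k_T)^{w_k}\leq\ee^{M\bar A+\mu'N}\sum_kL^k_T.
\]
We split $\EE^\ba[\Xi\ind_{\{\Xi>c\}}]$ into two parts. The part where $\mu'N\leq\mu\log\Xi/\log\log\Xi$ is at most
\[
\ee^{M\bar A}\sum_k\EE^k[\Phi_\mu(\Xi)\ind_{\{\Xi>c\}}].
\]
For the other part fix $\vartheta\in(\mu'/\mu,1)$. There, for large $c$, we have $\Xi\leq N^{\vartheta N}$ and $N\geq l_c$, where $l_c\to\infty$ with $c$. For $z\geq1$ the exponential supermartingale of $p$ under $\PP^\ba$ gives $\EE^\ba[z^N]\leq\ee^{zM\bar A}$. Taking $z=l$, we get $\PP^\ba(N=l)\leq l^{-l}\ee^{lM\bar A}$. The second part is thus at most
\[
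\sum_{l\geq l_c}l^{-(1-\vartheta)l}\,\ee^{lM\bar A}.
\]
Both bounds are independent of $\ba$ and tend to zero as $c\to\infty$. We conclude by Proposition~\ref{prop:criterion}.

(ii) Take $S$ with $|S|\leq n+1$ and $\mu(S)\geq\mu$. By the minimax theorem there is a probability $\lambda$ on $S\times E$ such that
\begin{equation}\label{eq:game}
\sum_{j,e}\lambda(j,e)\log\frac{\rho^j(e)}{\rho^k(e)}\geq\mu\qquad\text{for all }k\in\cK.
\end{equation}
Cut $(0,T]$ into equal intervals indexed by $j\in S$, and let $\ba$ use mode $j$ on the $j$-th interval. For $R\geq1$ choose non-negative integers $n_{je}=R\lambda(j,e)+O(1)$ with sum $R$. Let $\Omega_R$ be the event that, for all $j$ and $e$, the $j$-th interval contains exactly $n_{je}$ points with mark $e$. These events are disjoint.

Put $y_R=1/\PP^\ba(\Omega_R)$ and $\xi=\sum_Ry_R\ind_{\Omega_R}$. Then $\EE^\ba[\xi]=\infty$, and it remains to check \eqref{eq:orlicz}. Under $\PP^\ba$ the counts are independent Poisson variables, so Stirling's formula gives $\log y_R=R\log R+O(R)$. Therefore
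\[
\frac{\log y_R}{\log\log y_R}=R-(1+o(1))\frac{R\log\log R}{\log R}.
\]
By \eqref{eq:game} we have $L^k_T\leq c\,\ee^{-\mu R}L^\ba_T$ on $\Omega_R$. Hence, as $R\to\infty$,
\[
\EE^k[\Phi_\mu(\xi)\ind_{\Omega_R}]\leq c\exp\Big(-(\mu+o(1))\frac{R\log\log R}{\log R}\Big),
\]
which is summable in $R$.
\end{proof}

\begin{rem}
In the symmetric model with $\cK=\cJ$ we have $\mu(S)=\min_w\max_{j\in S}(1-w_j)\log M$. Thus
\[
\mu_n=\frac n{n+1}\log M,\qquad0\leq n\leq m-1,
\]
and again each of the first $m-1$ switches raises the threshold.
\end{rem}

\begin{rem}
In the Poisson setting of (ii), integrability of $\Xi$ under every $\PP^i$ guarantees well-posedness if and only if one kernel dominates all the others. If $\rho^k$ dominates, then $L^\ba_T\leq\ee^{MT}L^k_T$ and Proposition~\ref{prop:criterion}(i) applies. Otherwise no geometric mean of the kernels dominates them all. Then $\mu_{m-1}>0$ for $\cK=\cJ$, and (ii) applies.
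\end{rem}

\appendix
\section{Existence and verification under uniform integrability}

We prove Proposition~\ref{prop:criterion}. The construction is the Snell envelope scheme of \cite{DHP}, run under the laws $\PP^i$. The cycle argument for the continuity of $K$ follows \cite{DHP,F}. We use three standard results.
\begin{itemize}
\item A c\`adl\`ag adapted process $\psi$ of class (D) has a smallest c\`adl\`ag supermartingale majorant $\mathcal S$. It is of class (D), and $\mathcal S_\sigma=\esssup_{\tau\geq\sigma}\EE[\psi_\tau|\cF_\sigma]$ at stopping times. The predictable increasing process $K$ in its Doob--Meyer decomposition satisfies $\int_0^T(\mathcal S_{t-}-\psi_{t-})dK_t=0$ \cite{EK}.
\item An increasing limit of non-negative c\`adl\`ag supermartingales with bounded initial means is a c\`adl\`ag supermartingale \cite[VI.18]{DM}.
\item Every $\PP^i$-local martingale is the sum of a constant and of integrals with respect to $q^i$ and $W$. See \cite[Example 2.1]{Be} and \cite[III.5.24]{JS}.
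\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
\emph{Step 1: a dominating family.} Assume that $\Xi\in\cU_\cJ$. For a stopping time $\tau$ let
\[
\Xi_\tau=\bar\xi+\int_\tau^T(\bar f_sdA_s+\bar g_sds),\qquad\hat Y(\tau)=\esssup_\bb\EE^\bb[\Xi_\tau|\cF_\tau].
\]
Strategies can be concatenated at $\tau$, with a continuation that depends on an event of $\cF_\tau$. So the family under the essential supremum is directed upwards. By monotone convergence and Jensen's inequality, for every $\ba$ and all $\sigma\leq\tau$,
\begin{gather}
\EE^\ba[\Xi_\sigma-\Xi_\tau+\hat Y(\tau)\,|\,\cF_\sigma]\leq\hat Y(\sigma),\label{eq:dom}\\
\EE^\ba[(\hat Y(\tau)-c)^+]\leq\cN_\cJ((\Xi-c)^+).\notag
\end{gather}
Thus the variables $\hat Y(\tau)$ are uniformly integrable under every $\PP^\ba$.

\emph{Step 2: existence.} Put
\[
G^i_t=\int_0^t(f^i_sdA_s+g^i_sds),\qquad Y^{i,0}_t=\EE^i[\xi^i+G^i_T|\cF_t]-G^i_t.
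\]
Define $Y^{i,n+1}+G^i$ as the $\PP^i$-Snell envelope of
\[
\psi^{i,n}_t=G^i_t+\max\Big(\max_{j\neq i}\big(Y^{j,n}_t-C_t(i,j)\big),\ Y^{i,0}_t-\ind_{\{t<T\}}\Big).
\]
The second entry of the maximum makes $\psi^{i,n}$ of class (D) without any integrability of the costs. By induction and \eqref{eq:dom}, we have $Y^{i,n}_T=\xi^i$ and
\[
-\hat Y(\tau)\leq Y^{i,n}_\tau\leq Y^{i,n+1}_\tau\leq\hat Y(\tau).
\]
The limit $Y^i$ is therefore of class (D) under every $\PP^\ba$. Applying the second standard result to $Y^{i,n}-Y^{i,0}$, we see that $Y^i+G^i$ is a c\`adl\`ag $\PP^i$-supermartingale.

This supermartingale dominates the c\`adl\`ag process $\psi^i=\lim_n\psi^{i,n}$. Any other c\`adl\`ag supermartingale majorant of $\psi^i$ dominates every $Y^{i,n}+G^i$. So $Y^i+G^i$ is the Snell envelope of $\psi^i$. The Doob--Meyer decomposition and martingale representation give the first two relations in \eqref{eq:system}, with $K^i$ predictable. Since $Y^i_{t-}>Y^{i,0}_{t-}-1$, we also have $\int_0^T(Y^i_{t-}-O^i_{t-})dK^i_t=0$.

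At a predictable time $\tau$ the process $p$ has almost surely no point, so $\Delta Y^j_\tau=-\Delta K^j_\tau$ for all $j$. If $\Delta K^i_\tau>0$, then $Y^i_{\tau-}=Y^j_{\tau-}-C_\tau(i,j)$ for some $j\neq i$. It follows that
\[
Y^j_\tau\leq Y^i_\tau+C_\tau(i,j)<Y^j_{\tau-},
\]
so $\Delta K^j_\tau>0$ as well. Repeating the argument produces a cycle of zero cost, against Assumption \ref{C}. Hence the $K^i$ are continuous and we have a solution.

\emph{Step 3: verification.} Take any solution and any $\ba\in\mathcal A^i_t$. For $s\geq t$ let
\[
\cM_s=\sum_{j\in\cJ}\int_t^s\ind_{\{a_v=j\}}\Big(\int_EU^j_v(e)q^j(dv\,de)+Z^j_vdW_v\Big).
\]
This is a $\PP^\ba$-local martingale. Use the equation between switches and the obstacle condition at each switch. With the convention $a_{T+}=a_T$, this gives
\begin{equation}\label{eq:verif}
Y^i_t+\cM_s\geq Y^{a_{s+}}_s+\int_t^s(f^{a_v}_vdA_v+g^{a_v}_vdv)-D^\ba_s,\qquad t\leq s\leq T.
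\end{equation}
Suppose that the $Y^j$ are of class (D) under every switched law. On the event $\{\EE^\ba[D^\ba_T|\cF_t]\leq c\}$, the left hand side of \eqref{eq:verif} has a lower bound of class (D), so it is a supermartingale. Hence $Y^i_t\geq J(t,i,\ba)$ on this event, for every $c$. Where the conditional cost is infinite we have $J=-\infty$, so the inequality holds everywhere.

Now define a strategy by $\alpha_0=i$ and
\[
\theta_n=\inf\{s\geq\theta_{n-1}\vee t:\ Y^{\alpha_{n-1}}_s=O^{\alpha_{n-1}}_s\}\wedge T,
\]
with $\alpha_n$ the smallest mode that attains the maximum in $O^{\alpha_{n-1}}_{\theta_n}$. Suppose that on some path $\theta_n<T$ for all $n$, and let $\theta=\lim_n\theta_n$. The limits $y^j=\lim_nY^j_{\theta_n}$ exist, because the paths are c\`adl\`ag. Each switch from $j$ to $l$ that occurs infinitely often gives $y^j=y^l-C_\theta(j,l)$. These switches contain a cycle, which then has zero cost. This is excluded, so the switches are finitely many.

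For this strategy \eqref{eq:verif} is an equality, by the last relation in \eqref{eq:system}. Its left hand side is then at most $\max_j|Y^j_s|+\Xi$, so it is a submartingale, and $Y^i_t\leq J(t,i,\ba)$. This identifies $Y^i$ and shows that the supremum is attained. The canonical decomposition of $Y^i$ under $\PP^i$ then determines $U^i$, $Z^i$ and $K^i$, up to the usual null sets. This proves (i).

\emph{Step 4: proof of (ii).} Let $\theta_{n+1}=T$. For each $S$ define $\ba^S$ by replacing the modes of $\ba$ outside $S$ by a fixed element of $S$. On the event where $\{\alpha_0,\dots,\alpha_n\}=S$ we have $L^\ba_T=L^{\ba^S}_T$. Hence
\[
\EE^\ba[\Xi]\leq\sum_{|S|\leq n+1}\cN_S(\Xi)<\infty,
\]
and the bound does not depend on $\ba$.

\emph{Step 5: proof of (iii).} Suppose that a solution has $(Y^j)^-$ of class (D) under $\PP^j$ for each $j$. Since the rewards are non-negative, $Y^j$ is a $\PP^j$-local supermartingale, and hence a supermartingale. Its terminal value is non-negative, so $Y^j\geq0$. By \eqref{eq:verif}, the $\PP^\ba$-local martingale $Y^i_0+\cM$ is bounded below by the integrable variable $-D^\ba_T$. It is therefore a supermartingale, and $Y^i_0\geq J(0,i,\ba)=\infty$. This is a contradiction.
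\end{proof}

\end{document}
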